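\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbX}{\mathbb{X}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\nm}[1]{\lVert #1\rVert}
\newcommand{\D}{\,\mathrm{d}}
\newcommand{\mse}{\mathsf{mse}}
\newcommand{\one}{\mathbf{1}}

\title{Posterior variance sampling: Near-optimal sensor placement for every prior}
\author{Claude}
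\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Where should sensors be placed to reconstruct a state drawn from a complex, non-Gaussian prior? Christoffel sampling answers this question by minimizing an upper bound on the number of sensors, but it can need far more sensors than the best design. We prove that a simpler rule competes with the best design itself: draw each new sensor with probability proportional to the current posterior variance. Suppose that some sampling density and some decoder attain mean squared error $\varepsilon^2$ from a Poisson number of sensors with mean $m$, amplifying measurement errors by at most $\kappa$. Then variance sampling attains error $\varepsilon^2/(1-2\kappa m/T)$ from $T>2\kappa m$ sensors. This holds for every prior, offline and online, for noisy and nonlinear sensors. The bound contains no covering number, dimension or logarithm, and the order $\kappa m$ is sharp for this rule. A variant that uses only pairs of posterior samples also needs $O(\kappa m)$ sensors. We further show that variance sampling attains the convergence rate of every adaptive strategy that is stable under time-varying model error. For bounded priors it also attains the convergence exponent of every nonadaptive design that is stable in the Wasserstein sense. Finally, we construct a near-optimal sampling density for an arbitrary nonlinear model class.
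\end{abstract}

\section{Introduction}

Many physical fields can be observed only through a few costly sensors, so the quality of a reconstruction depends on where the sensors sit. Optimal sensor placement (OSP) is the task of choosing their locations from prior knowledge of the field.

For linear and Gaussian models this task is well understood. Sampling from the Christoffel function is near-optimal for a linear space \cite{CM17}. For a Gaussian prior and exact readings, drawing each sensor in proportion to the posterior variance is the randomly pivoted Cholesky algorithm, which competes with the best low-rank approximation \cite{DRVW06,CETW25,Epp26}. These results rest on matrix analysis.

Much less is known for general priors, such as those of diffusion models. Jalal et al.\ \cite{JKDP21} proved that posterior sampling is instance-optimal under Gaussian measurements, and Adcock and Huang \cite{AH25} extended the upper bound to other measurement distributions. Rowbottom, Huang, Sch\"onlieb and Adcock \cite{RHSA26} brought this theory to OSP. They draw sensors from a Christoffel function of the secant set of the prior (see also \cite{EST22,ACD23}), and show that of the order of
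\begin{equation}\label{e:old}
C(\cP,L)\cdot\log \mathrm{Cov}_{\eta,\delta}(\cP)
\end{equation}
sensors suffice. Here $C(\cP,L)$ is the integral of the Christoffel function and $\mathrm{Cov}_{\eta,\delta}(\cP)$ is a covering number. Their density is optimal in the sense that it minimizes this sufficient condition up to a constant. It need not be close to the best density (\S\ref{ss:sep}), and it involves a supremum that is usually intractable.

Practitioners often measure where an ensemble of posterior samples has large variance \cite{EME24,CKM26}. Such scores are regarded in \cite{RHSA26} as essentially Gaussian, and their theory is indeed limited. Chakraborty, Kim and Maulik \cite{CKM26} bound the gain of a single step. Random sampling in proportion to the variance is the squared-loss form of query-by-committee \cite{FSST97}, for which Dasgupta and Tosh \cite{DT18} prove consistency and give rates in terms of a shrinkage coefficient. For binary classification, Price and Zhou \cite{PZ23} compete with the best agnostic active learner, at the cost of a factor equal to the log covering number. We know of no earlier result that compares variance sampling with the best design for an arbitrary prior.

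We prove such a comparison. The contributions are as follows.
\begin{enumerate}[leftmargin=2em,label=(\roman*)]
\item \textbf{Variance sampling competes with every sampling density.} With $4\kappa$ times as many sensors, it is within a factor two of the error of any density paired with any $\kappa$-robust decoder (Theorem \ref{t:main}). The rule has no parameters.
\item \textbf{It competes with adaptive and dependent designs.} The loss is logarithmic against stable adaptive strategies (Theorem \ref{t:adaptive}) and subpolynomial against stable nonadaptive designs with arbitrary correlations (Theorem \ref{t:dependent}).
\item \textbf{Pairs of posterior samples suffice.} One random secant can replace both the variance and the supremum in the Christoffel function (Theorem \ref{t:secant}).
\item \textbf{A near-optimal density can be constructed} for any model class, as a sum of squared secants (Theorem \ref{t:density}).
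\end{enumerate}

The proof of (i) never estimates the complexity of the prior. We realize our sensors and those of an unknown competitor inside one Poisson process, using the soft local times of Popov and Teixeira \cite{PT15}. If much of the variance lies where the competitor has sensors that we lack, our next sensor is likely to be one of them. Otherwise we can fill in the missing readings by their posterior means and run the competitor's decoder. The first case cannot occur much more than $\kappa m$ times. Charging random choices to an unknown optimum in this way is familiar from vertex cover \cite{Pit85} and $k$-means \cite{ADK09}.

\section{Setup and background on variance sampling}\label{s:background}

Let $(\Theta,\rho)$ be a standard Borel probability space of sensor locations, $\bbX$ a separable Hilbert space, and $f^*\sim\cP$ the unknown state. A sensor at $\theta_t$ returns
\[
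y_t=L(\theta_t)(f^*)+n_t,\qquad n_t\sim_{\mathrm{i.i.d.}}\cN(0,\sigma^2),\quad\sigma\ge0 .
\]
The \emph{sensing operator} $L$ is jointly measurable and may be nonlinear. We write $Lf$ for the function $\theta\mapsto L(\theta)(f)$, and assume that $Lf\in L^2_\rho(\Theta)$ and
\begin{equation}\label{e:lip}
\nm{Lf-Lg}_\rho\le\nm{f-g},\qquad f,g\in\bbX .
\end{equation}
Any Lipschitz operator can be rescaled to satisfy this. The main example is point evaluation, where $\bbX=L^2_\rho(\Theta)$ and $Lf=f$. All densities and unlabelled integrals are with respect to $\rho$.

Suppose that $\E\nm{f^*}^2<\infty$. Let $u=Lf^*$, let $D_t=(\theta_i,y_i)_{i\le t}$ be the data, and let $\bar f_t=\E[f^*|D_t]$ and $\bar u_t=\E[u|D_t]$. An \emph{online} rule sees the readings, and we set $\cF_t=\sigma(D_t)$. An \emph{offline} rule fixes all sensors before any reading is taken, and we set $\cF_t=\sigma(\theta_1,\ldots,\theta_t)$. In both cases \emph{variance sampling} draws
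\[
\theta_{t+1}\sim q_t=\frac{v_t}{\int v_t},\qquad\text{where } v_t(\theta)=\E\big[(u(\theta)-\bar u_t(\theta))^2\,\big|\,\cF_t\big].
\]
If $\int v_t=0$ we take $q_t=1$. Its error is
\[
\mse_t=\E V_t,\qquad V_t=\E\big[\nm{f^*-\bar f_t}^2\,\big|\,\cF_t\big].
\]
A posterior sample has mean squared error $2\,\mse_t$, so all bounds transfer to posterior sampling. We use two elementary facts. First, $V_t$ is an $\cF_t$-supermartingale, since more data cannot increase the Bayes risk. Second, $\bar u_t$ predicts $u$ at least as well as $L\bar f_t$ does. Hence \eqref{e:lip} gives $\int v_t\le V_t$, and so
\begin{equation}\label{e:dom}
v_t\le V_t\,q_t\qquad\rho\text{-a.e.}
\end{equation}

\section{Theoretical setup and results}\label{s:theory}

\subsection{Setup}

We first describe the competitors. An \emph{intensity of mass $m$} is a function $\lambda\ge0$ with $\int\lambda=m$. Its \emph{design} $\Pi$ consists of a Poisson$(m)$ number of sensors drawn independently from $\lambda/m$. For a vector $z$ with one entry per sensor, let
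\[
\nm{z}_\lambda^2=\sum_{\theta\in\Pi}\frac{z_\theta^2}{\lambda(\theta)},
\]
where repeated sensors are counted separately. This is the usual importance-weighted norm: $\E\nm{h}_\lambda^2\le\nm{h}_\rho^2$ for each fixed function $h$.

\begin{definition}[Robust decoder]\label{d:robust}
Let $\kappa\ge1$, and let $y$ be the noisy readings of $f^*$ on $\Pi$. A measurable decoder $\Delta$ is \emph{$\kappa$-robust for $\lambda$, with base error} $\cE=\cE(f^*,\Pi,y)\in[0,\infty]$, if almost surely
\begin{equation}\label{e:robust}
\nm{f^*-\Delta(\Pi,y+z)}^2\le\cE+\kappa\nm{z}_\lambda^2\qquad\text{for all }z .
\end{equation}
\end{definition}

This is the standard form of a recovery guarantee in weighted least squares and compressed sensing, where $\kappa$ is typically an absolute constant (see \S\ref{ss:density}). The decoder may depend on $\cP$ and may be arbitrarily expensive. Some stability must be asked of a competitor, as in nonlinear approximation \cite{CDPW22}, since otherwise it could read the whole state from a negligible part of the field.

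\subsection{Main theoretical result}

\begin{theorem}\label{t:main}
Let $\cP$ be any prior with finite second moment. Suppose that some intensity of mass $m$ has a $\kappa$-robust decoder with base error $\cE$. Then both offline and online variance sampling satisfy
\[
\mse_T\le\frac{\E\,\cE}{1-2\kappa m/T}\qquad\text{for all }T>2\kappa m .
\]
\end{theorem}

Variance sampling knows neither the intensity nor the decoder, so one may take the infimum over both. In particular, any guarantee of the form \eqref{e:robust}, proved for any sampling density by any method, is also a guarantee for variance sampling. Proposition \ref{p:sharp} shows that the order $\kappa m$ cannot be improved.

\begin{remark}[Approximate variances]
The proof uses the rule only through \eqref{e:dom}. It therefore covers all $\cF_t$-measurable densities $q_t\ge c\,v_t/\int v_t$ with $0<c\le1$, after replacing $\kappa$ by $\kappa/c$.
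\end{remark}

\begin{remark}[Competitors of fixed size]
Suppose that \eqref{e:robust} holds for exactly $m$ independent sensors from $\lambda/m$. Draw a Poisson$(m')$ number of them instead, with $m'\ge2m$. If at least $m'/2$ are drawn, average the decoder over all ordered $m$-subsets. Otherwise, which has probability at most $e^{-m'/8}$, return $\E f^*$. By convexity this decoder is $2\kappa$-robust for $m'\lambda/m$. Taking $m'=T/(8\kappa)$ gives $\mse_T\le2\,\E\,\cE+2e^{-T/(64\kappa)}\mse_0$ for $T\ge16\kappa m$.
\end{remark}

\subsection{Adaptive and dependent competitors}

A competitor may also adapt to its readings. An \emph{adaptive strategy} draws sensors $\theta_1^*,\ldots,\theta_m^*$ in turn, each from a density $p_i$ that depends on the transcript $H_{i-1}$ of earlier locations and readings. It then outputs $\Delta(H_m)$. A \emph{drift} is a sequence of jointly measurable random functions $e_1,\ldots,e_m$ on $\Theta$, where $e_i$ depends on $f^*$, $H_{i-1}$ and independent randomness. It changes the $i$th reading to $u(\theta_i^*)+e_i(\theta_i^*)+n_i$. The strategy is \emph{$(\varepsilon,\kappa)$-stable under drift}, where $\kappa\ge1$, if
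\[
\E\nm{f^*-\Delta(H_m)}^2\le\varepsilon^2+\kappa\max_i\E\nm{e_i}_\rho^2\qquad\text{for every drift.}
\]

\begin{theorem}\label{t:adaptive}
Let $\cP$ have finite second moment, and suppose that some adaptive strategy with $m$ sensors is $(\varepsilon,\kappa)$-stable under drift. Then online variance sampling satisfies
\begin{equation}\label{e:recursion}
\mse_{t+km}\le\varepsilon^2+\frac{\kappa}{k+1}\,\mse_t\qquad\text{for all integers }t\ge0,\ k\ge1 .
\end{equation}
In particular, $\mse_T\le2\varepsilon^2+2^{-j}\mse_0$ whenever $j\in\mathbb N$ and $T\ge2\kappa mj$.
\end{theorem}

Next, a \emph{nonadaptive design} is a random tuple $S=(\theta_1^*,\ldots,\theta_m^*)$, independent of $f^*$, together with a decoder. Each $\theta^*_i$ has a density, but their joint law is arbitrary. Jittered grids, randomly shifted lattices and determinantal designs are examples. The design is \emph{$(\varepsilon,\kappa)$-stable}, where $\kappa\ge1$, if its output $\hat f$ on the noisy readings of $u+e$ satisfies
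\[
\E\nm{f^*-\hat f}^2\le\varepsilon^2+\kappa\,\E\nm{e}_\rho^2
\]
for every jointly measurable random $e$ such that $(f^*,e)$ is independent of $S$ and the noise. Here the perturbation cannot see the sensors at all. For point evaluation, this is implied by tolerance to prior mismatch in Wasserstein distance, the kind of mismatch studied in \cite{JKDP21,RHSA26}. Indeed, if the mean squared error under every true distribution $\cR$ is at most $\varepsilon^2+cW_2(\cR,\cP)^2$, then the design is $(\sqrt2\varepsilon,2c+2)$-stable by the triangle inequality.

\begin{theorem}\label{t:dependent}
Let $\mathrm{supp}(\cP)$ have diameter at most $R$, and suppose that some nonadaptive design with $m$ sensors is $(\varepsilon,\kappa)$-stable. Put $\eta^2=\varepsilon^2+4\kappa\sigma^2$, assume that $0<\eta\le R$, and let $Q=8\kappa mR^2/\eta^2$. Then for every integer $\ell\ge1$, both offline and online variance sampling satisfy
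\[
\mse_T\le11(2\kappa)^\ell\eta^2,\qquad\text{provided}\quad T\ge9\kappa\ell(2\kappa)^\ell\cdot m\cdot Q^{1/\ell}\log_2Q .
\]
\end{theorem}

\begin{corollary}[Optimal rates]\label{c:rates}
Fix $a,A>0$ and $\kappa\ge1$, and put $\varepsilon_m^2=Am^{-a}$.
\begin{enumerate}[leftmargin=2em,label=(\alph*)]
\item Let $\cP$ have finite second moment. If for every $m$ some adaptive strategy with $m$ sensors is $(\varepsilon_m,\kappa)$-stable under drift, then online variance sampling has $\mse_T=O(T^{-a})$.
\item Let $\cP$ have bounded support and $\sigma=0$. If for every $m$ some nonadaptive design with $m$ sensors is $(\varepsilon_m,\kappa)$-stable, then offline and online variance sampling have $\mse_T\le T^{-a+o(1)}$.
\end{enumerate}
\end{corollary}

\section{Secant sampling}\label{s:secant}

A generative model provides samples, not exact variances. We now give two algorithms that use only differences of samples.

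\subsection{Offline and online secant sampling}

Fix an accuracy $\varepsilon>0$ and an integer $M$. \emph{Secant sampling} starts with no sensors, draws $\tau$ uniformly from $\{0,\ldots,M-1\}$, and performs the following trial $\tau$ times.
\begin{enumerate}[leftmargin=2em]
\item \textbf{Online:} draw two independent posterior samples $g,g'$.\\
\textbf{Offline:} draw $g\sim\cP$, simulate its noisy readings at the current sensors, and draw $g'$ from the posterior given these readings.
\item If $\nm{g-g'}>4\varepsilon$, add a sensor drawn from the density proportional to $|Lg-Lg'|^2$ (or from $\rho$, if this function vanishes a.e.).
\end{enumerate}
The output $\hat f$ is a posterior sample given the readings of $f^*$ at the chosen sensors.

\begin{theorem}\label{t:secant}
Let $\cP$ be any prior and $0<\delta\le1/9$. Suppose that some intensity of mass $m\ge1$ has a $\kappa$-robust decoder with $\bbP[\cE>\varepsilon^2]\le\delta$. Then offline and online secant sampling with $M=\lceil\kappa m/\delta\rceil$ use at most $9\kappa m$ sensors in expectation, and
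\[
\bbP\big[\nm{f^*-\hat f}>4\varepsilon\big]\le9\delta .
\]
\end{theorem}

The method draws fewer than $2M$ samples in total and needs no moment assumption. Errors of the sampler do not accumulate over the trials (Remark \ref{r:tv}).

\subsection{A near-optimal sampling density}\label{ss:density}

Let $\Sigma\subseteq\bbX$ be a model class, taken countable to avoid questions of measurability, and let $\varepsilon\ge0$. A realization of the design of $\lambda$ is \emph{$\kappa$-norming} if
\begin{equation}\label{e:norming}
\nm{g-g'}^2\le\kappa\nm{Lg-Lg'}_\lambda^2\qquad\text{for all }g,g'\in\Sigma\text{ with }\nm{g-g'}>\varepsilon .
\end{equation}
This is the property that Christoffel sampling is designed to ensure \cite{EST22,ACD23}. If it holds and $\hat f$ minimizes $\nm{y+z-Lg}_\lambda$ over $g\in\Sigma$, then $\nm{L\hat f-Lf_0}_\lambda\le2\nm{y+z-Lf_0}_\lambda$ for every $f_0\in\Sigma$. Hence
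\begin{equation}\label{e:ls}
\nm{f^*-\hat f}^2\le2\big(\nm{f^*-f_0}+\varepsilon+2\sqrt\kappa\,\nm{y-Lf_0}_\lambda\big)^2+8\kappa\nm{z}_\lambda^2 .
\end{equation}
Thus least squares is $8\kappa$-robust, whatever the distribution of $f^*$.

To construct a norming design, start from $\Lambda_0=0$. At step $t$, draw a fresh design of $\Lambda_t$. If it is $4\kappa$-norming, set $\Lambda_{t+1}=\Lambda_t$. Otherwise pick any violating pair $g,g'$ and set
\[
\Lambda_{t+1}=\Lambda_t+\frac{|Lg-Lg'|^2}{\nm{g-g'}^2}.
\]
Return $\Lambda_\tau$, with $\tau$ uniform on $\{0,\ldots,M-1\}$. No measurements are taken. For a finite set of snapshots on a finite grid, each step takes polynomial time.

\begin{theorem}\label{t:density}
Let $\kappa,m\ge1$ and $0<\delta\le1/6$. Suppose that the design of some intensity of mass $m$ is $\kappa$-norming with probability at least $1-\delta$, and let $M=\lceil\kappa m/\delta\rceil$. Then a fresh design of $\Lambda_\tau$ has at most $7\kappa m$ sensors in expectation and is $4\kappa$-norming with probability at least $1-6\delta$. Both statements include the randomness of $\Lambda_\tau$.
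\end{theorem}

For a linear space, the Christoffel function is both a supremum of squared secants and a sum of squared basis functions. Theorem \ref{t:density} shows that it is the sum that remains near-optimal for nonlinear classes.

\section{Examples}\label{s:examples}

\subsection{The Christoffel bound without the Christoffel function}

Following \cite{RHSA26}, let $K(\theta)$ be the supremum of $|Lg(\theta)-Lg'(\theta)|^2/\nm{g-g'}^2$ over distinct $g,g'\in\mathrm{supp}(\cP)$, and let $C(\cP,L)=\int K$. Let $\mathrm{Cov}_{\eta,\delta}(\cP)$ be the least number of $\eta$-balls centred in $\mathrm{supp}(\cP)$ that carry mass at least $1-\delta$.

\begin{corollary}\label{c:christoffel}
Let $\eta>0$ and $0<\delta\le1/27$. Suppose that $C(\cP,L)<\infty$, and that $\nm{Lg-Lg'}_\rho^2\ge\alpha\nm{g-g'}^2$ on $\mathrm{supp}(\cP)$ for some $0<\alpha\le1$. For suitable $\varepsilon$ and $M$, secant sampling uses $O\big(\alpha^{-2}C(\cP,L)\log(\mathrm{Cov}_{\eta,\delta}(\cP)/\delta)\big)$ sensors in expectation, and its error is at most $24(\eta+\sigma)/\sqrt{\alpha\delta}$ with probability at least $1-27\delta$.
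\end{corollary}

For a correct prior and fixed $\delta$, this recovers \eqref{e:old} without evaluating $K$, and extends it to nonlinear $L$.

\subsection{Gains over Christoffel sampling}\label{ss:sep}

\paragraph{Full support.} On $N$ equally weighted nodes, let $f^*$ be $\pm\sqrt N$ times the indicator of the first node, with a fair random sign, plus independent $\cN(0,\gamma^2)$ variables at all nodes. The prior has full support, so $K\equiv N$ and Christoffel sampling is uniform. It needs $\Omega(N)$ sensors to find the sign. Variance sampling picks the first node at once with probability at least $1/(1+\gamma^2)$.

\paragraph{Sparse priors.} Let $\cP$ be any prior on $s$-sparse expansions in a uniformly bounded orthonormal basis on $N$ nodes, with $s\ge2$. Haviv and Regev \cite{HR17} show that $O(s\log^2s\log N)$ uniform samples have the restricted isometry property of order $2s$ with high probability, which gives \eqref{e:norming} with $\kappa=O(1)$. By \eqref{e:ls} and Theorem \ref{t:secant}, secant sampling needs no more than this order of sensors, for fixed $\delta$. For the uniform prior on $s$-sparse unit vectors, both factors of \eqref{e:old} are $\Omega(s)$.

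\paragraph{A moving front.} Let $f^*=\one_{[0,x]}$ with $x$ uniform on $[0,1]$, and let $\sigma=0$. Any nonadaptive design needs $\Omega(\varepsilon^{-2})$ sensors for mean squared error $\varepsilon^2$. Consider bisection that samples uniformly from the middle third of its current interval, of length $l_i$. A wrong turn has conditional probability at most $12\nm{e_i}_\rho^2/l_i$, and the first one costs at most $l_i$. So bisection is $((2/3)^{m/2},12m)$-stable under drift. By Theorem \ref{t:adaptive}, online variance sampling needs $O(\log^3(1/\varepsilon))$ sensors.

\subsection{Sharpness}

\begin{proposition}\label{p:sharp}
For every $\kappa\ge4$ and $m\in24\mathbb N$, there is a point evaluation problem with the following properties. Some intensity of mass $m$ has a $\kappa$-robust decoder with $\E\,\cE\le1/10$, and variance sampling has $\mse_T\ge1/3$ for all $T\le\kappa m/192$.
\end{proposition}

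\section{Discussion and limitations}

A second-moment score is enough for near-optimal placement under every prior, provided that it is recomputed from the true posterior and used as a sampling density. The non-Gaussian structure of the problem enters through the posterior.

Several limitations remain. First, optimality is relative to stable competitors. A deterministic set of $m$ nodes on a fine grid is typically stable only with large $\kappa$, so we obtain no useful comparison with it. Nor do we cover adaptive strategies that tolerate only a fixed model error, which is the type of competitor in \cite{PZ23}. Second, the posterior-based rules are analysed under the correct prior, and we do not show that they inherit the robustness of the competitor. Only the design of Theorem \ref{t:density} is proved to be robust in the same sense as its competitor. Third, we have not shown that the losses in Theorems \ref{t:adaptive} and \ref{t:dependent} are necessary. Finally, posterior sampling can be expensive, and we have not tested these rules with diffusion samplers.

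\appendix

\section{Proofs}

\subsection{A common Poisson process}\label{ss:coupling}

Let $\Xi$ be a Poisson process on $\Theta\times(0,\infty)\times\bbR$ with intensity $\rho\otimes\mathrm{Leb}\otimes\cN(0,\sigma^2)$, independent of $f^*$. We call the coordinates of a point $(\theta,s,n)$ its location, height and noise. The next lemma is the basic step of \cite[\S4]{PT15}.

\begin{lemma}\label{l:slt}
Let $q$ be a probability density, and let $\xi$ be the least value of $s/q(\theta)$ over the points of $\Xi$. The minimizing point is a.s.\ unique. Its location, its noise and $\xi$ are independent, with laws $q\D\rho$, $\cN(0,\sigma^2)$ and $\mathrm{Exp}(1)$. Given these, the other points form a Poisson process with the original intensity on $\{s>\xi q(\theta)\}$.
\end{lemma}

\begin{proof}
By the mapping theorem, the values $s/q(\theta)$ of the points with $q(\theta)>0$ form a unit-rate Poisson process on $(0,\infty)$, with independent marks of law $q\D\rho\otimes\cN(0,\sigma^2)$. This process restarts after its first arrival. The points with $q(\theta)=0$ are independent of it.
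\end{proof}

Consider a procedure that, at steps $t=0,1,\ldots$, chooses a density $q_t$ from its past and independent randomness, and draws a sensor from it. We realize it as follows. Put $\Lambda_0=0$. Apply Lemma \ref{l:slt} to the points above the graph of $\Lambda_t$, with heights measured from that graph. The minimizing point supplies the location and noise of the new sensor. Call the minimum $\xi_t$ a \emph{clock}, and put $\Lambda_{t+1}=\Lambda_t+\xi_tq_t$. If a step places no sensor, we set $q_t=0$ and let $\xi_t$ be an independent $\mathrm{Exp}(1)$ variable. The procedure never uses the clocks, so induction gives two facts.
\begin{enumerate}[label=(P\arabic*),leftmargin=3em]
\item The procedure has its original law. The clocks are i.i.d.\ $\mathrm{Exp}(1)$ and are independent of $f^*$ and the entire run of the procedure.
\item Given $f^*$, the run up to and including the choice of $q_t$, and $\xi_0,\ldots,\xi_{t-1}$, the points above $\Lambda_t$ form a Poisson process with the original intensity. The remaining points are the sensors already placed.
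\end{enumerate}

Now let $\lambda$ have mass $m$. The points with $s\le\lambda(\theta)$ form a design $\Pi$ of $\lambda$, with readings $y=u(\theta)+n$. Let $\Pi_t'$ consist of those lying above $\Lambda_t$. Under the conditioning in (P2), their locations are Poisson with intensity
\[
r_t=(\lambda-\Lambda_t)_+\le\lambda .
\]
Under the same conditioning, for any $c\ge1$,
\begin{equation}\label{e:campbell}
\E\sum_{\theta\in\Pi'_t}\min\Big\{1,\frac{c\,q_t(\theta)}{\lambda(\theta)}\Big\}\le\int\min\{r_t,c\,q_t\}\le c\int\min\{r_t,q_t\}.
\end{equation}
Moreover, $r_t-r_{t+1}=\min\{r_t,\xi_tq_t\}\ge\min\{1,\xi_t\}\min\{r_t,q_t\}$ and $\E\min\{1,\xi_t\}=1-1/e$. Let $a_t$ be the average of $\int\min\{r_t,q_t\}$ over the clocks, with $q_0,\ldots,q_t$ held fixed. Since $\int r_0=m$, telescoping gives
\begin{equation}\label{e:area}
\sum_{t\ge0}a_t\le\frac{m}{1-1/e}\le1.6\,m\qquad\text{for every sequence }q_0,q_1,\ldots
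\end{equation}

\subsection{Proof of Theorem \ref{t:main}}

We may assume that $\E\,\cE<\infty$. Realize variance sampling as in \S\ref{ss:coupling} and fix $t$. Let $W_t$ consist of $\xi_0,\ldots,\xi_{t-1}$ and the locations and noises of $\Pi_t'$. By (P1) and (P2), the law of $W_t$ given $(f^*,D_t)$ depends only on $q_0,\ldots,q_{t-1}$. Hence $W_t$ is independent of $(f^*,D_t)$ given $\cF_t$.

Let $z=\bar u_t-u$ on $\Pi_t'$, and $z=0$ on the rest of $\Pi$. Then $(\Pi,y+z)$ is a function of $(D_t,W_t)$. Indeed, for $j\le t$ our $j$th sensor belongs to $\Pi$ exactly when $\Lambda_j(\theta_j)\le\lambda(\theta_j)$, and its reading is part of $D_t$. On $\Pi_t'$, the entries of $y+z$ are $\bar u_t(\theta)+n$.

The estimator $\Delta(\Pi,y+z)$ therefore has conditional risk at least that of $\bar f_t$. Conditioning \eqref{e:robust} on $(\cF_t,W_t)$ and using \eqref{e:dom}, we get
\[
V_t\le\E[\cE|\cF_t,W_t]+\kappa\sum_{\theta\in\Pi_t'}\frac{v_t(\theta)}{\lambda(\theta)}
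\le\E[\cE|\cF_t,W_t]+V_t\sum_{\theta\in\Pi_t'}\frac{\kappa\,q_t(\theta)}{\lambda(\theta)} .
\]
The outer inequality remains true if each term of the last sum is clipped at $1$, because it becomes trivial once any term is clipped. Now average over $W_t$. By \eqref{e:campbell} and (P1),
\begin{equation}\label{e:key}
(1-\kappa a_t)V_t\le\E[\cE|\cF_t].
\end{equation}
Each $a_t$ is $\cF_t$-measurable, so $\tau=\min\{t:a_t\le2m/T\}$ is a stopping time. By \eqref{e:area}, $\tau<T$ always. Optional stopping for the supermartingale $V_t$, followed by \eqref{e:key} at time $\tau$, gives
\[
(1-2\kappa m/T)\,\mse_T\le(1-2\kappa m/T)\,\E V_\tau\le\E\,\cE .
\]
This is the claim. \qed

\subsection{Proof of Theorem \ref{t:secant}}

Run trials $t=0,\ldots,M-1$ in the coupling of \S\ref{ss:coupling}. Let $(g,g')$ be the pair in trial $t$, and let $B_t=\{\nm{g-g'}>4\varepsilon\}$.

Define a vector of readings $y^g$ on $\Pi$ as follows. On $\Pi\setminus\Pi_t'$, use the actual readings (online) or those simulated in this trial (offline). On $\Pi_t'$, use $Lg(\theta)+n$, where $n$ is the noise of the point. Define $y^{g'}$ in the same way, with the same readings on $\Pi\setminus\Pi_t'$.

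Both $(g,\Pi,y^g)$ and $(g',\Pi,y^{g'})$ have the law of $(f^*,\Pi,y)$. Online, this holds because $f^*,g,g'$ are i.i.d.\ given the earlier trials, the clocks and $\Pi_t'$ with its noises, by (P1) and (P2). Offline, $g$ and its simulated noise are independent of $\Xi$ and of the earlier trials. Given all of these except $g$ and its simulated noise, and given the simulated readings, $g$ and $g'$ are i.i.d.

Hence, outside an event of probability $2\delta$, both triples satisfy \eqref{e:robust} with $\cE\le\varepsilon^2$. Comparing $g$ and $g'$ with $\Delta(\Pi,y^g)$ then gives
\[
\nm{g-g'}\le2\varepsilon+\sqrt\kappa\,\nm{y^g-y^{g'}}_\lambda .
\]
On $B_t$ we have $|Lg-Lg'|^2\le\nm{g-g'}^2q_t$ a.e., by \eqref{e:lip}. The display therefore forces $\sum_{\theta\in\Pi_t'}4\kappa q_t(\theta)/\lambda(\theta)>1$. In that case the clipped sum in \eqref{e:campbell}, with $c=4\kappa$, is at least $1$. By Markov's inequality, $\bbP[B_t]\le2\delta+4\kappa\,\E a_t$. So \eqref{e:area} yields
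\[
\sum_{t<M}\bbP[B_t]\le2\delta M+6.4\kappa m\le\min\{9\kappa m,\,9\delta M\}.
\]
The left-hand side bounds the expected number of sensors. Finally, given $\tau=t$, the pair $(f^*,\hat f)$ has the law of $(g,g')$. The failure probability is thus $M^{-1}\sum_{t<M}\bbP[B_t]\le9\delta$. \qed

\begin{remark}\label{r:tv}
Suppose that each posterior draw, given the past, is within total variation $\gamma$ of the exact posterior. Then each triple above is within $\gamma$ of $(f^*,\Pi,y)$, and $(f^*,\hat f)$ is within $\gamma$ of $(g,g')$. For $\gamma\le\delta$ the theorem holds with $12$ in place of $9$ in both conclusions.
\end{remark}

\subsection{Proof of Theorem \ref{t:density}}

Let $\lambda$ be the competitor and $r_t=(\lambda-\Lambda_t)_+$, with $\Lambda_t$ as in \S\ref{ss:density}. Let $\Pi_t$ be the design drawn at step $t$, and let $B_t$ be the event that it is not $4\kappa$-norming. On $B_t$, put $h=(Lg-Lg')/\nm{g-g'}$ for the chosen pair. Then $\int h^2\le1$ and $\sum_{\Pi_t}h^2/\Lambda_t<1/(4\kappa)$.

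Keep each point of $\Pi_t$ independently with probability $\min\{1,\lambda/\Lambda_t\}$, and add an independent design of $r_t$. Given $\Lambda_t$, the union is a design of $\lambda$.

Now condition also on $\Pi_t$ and $h$, on the event $B_t$. The sum of $h^2/\lambda$ over the kept points has mean less than $1/(4\kappa)$, so it is less than $1/(2\kappa)$ with probability at least $1/2$. As in \eqref{e:campbell}, the sum over the added points exceeds $1/(2\kappa)$ with probability at most
\[
2\kappa\int\min\{r_t,h^2\}=2\kappa\int(r_t-r_{t+1}).
\]
If the first sum is less than $1/(2\kappa)$ and the second is at most $1/(2\kappa)$, the union is not $\kappa$-norming. Hence
\[
\delta\ge\tfrac12\bbP[B_t]-2\kappa\,\E\int(r_t-r_{t+1}).
\]
Summing gives $\sum_{t<M}\bbP[B_t]\le2\delta M+4\kappa m\le\min\{7\kappa m,6\delta M\}$. The left-hand side bounds $\E\int\Lambda_\tau$. Divided by $M$, it equals the probability that a fresh design of $\Lambda_\tau$ is not $4\kappa$-norming. \qed

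\subsection{Proof of Theorem \ref{t:adaptive}}

Split sensors $t+1,\ldots,t+km$ into $m$ blocks of length $k$. We use block $i$ to simulate step $i$ of the competitor, by a truncated form of the greedy rejection sampler of \cite{HJMR10}. The simulation uses only the data and independent randomness, so it does not change the posterior.

\paragraph{The simulation.} Fix a block, and let $p=p_i$ be the density requested by the simulated competitor. For $0\le s\le k$, write $\bar u_s,v_s,V_s,q_s$ for the quantities after $s$ sensors of this block. Let $\cG_s$ be generated by the data and the simulation up to then. Put
\[
r_0=p,\qquad b_s=\int(r_s-q_s)_+,\qquad r_{s+1}=(r_s-q_s)_+/b_s .
\]
Let $A_s$ be the event that none of the first $s$ sensors is accepted. On $A_s$, accept the next sensor, at $\theta$, with probability $\min\{1,r_s(\theta)/q_s(\theta)\}$, without looking at its reading. Rejection has probability $b_s$, so $r_{s+1}$ is needed only when $b_s>0$. If a sensor is accepted, pass its location $\theta_i^*$ and its reading to the competitor. On $A_k$, draw $\theta_i^*\sim r_k$ and pass $\bar u_k(\theta_i^*)$ plus fresh noise.

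We have $\min\{r_s,q_s\}+b_sr_{s+1}=r_s$. By backward induction, on $A_s$ the location $\theta_i^*$ has density $r_s$ given $(f^*,\cG_s)$. In particular, it has density $p$ given $(f^*,H_{i-1})$. The reading passed is $u(\theta_i^*)+z_i+n_i^*$, where $z_i=\one_{A_k}(\bar u_k-u)(\theta_i^*)$. The noise $n_i^*\sim\cN(0,\sigma^2)$ is independent of $(f^*,H_{i-1},\theta_i^*,z_i)$.

\paragraph{The size of the error.} Define
\[
X_s=\E\Big[\one_{A_s}\int_{\{p>0\}}\frac{v_sr_s}{p}\Big],
\]
so that $X_k=\E[z_i^2/p(\theta_i^*)]$ and $X_0\le\E V_0\le\mse_t$. Given $\cG_s$, the next location and the acceptance decision, the conditional means of $v_{s+1}$ and $V_{s+1}$ are at most $v_s$ and $V_s$. Since $r_{s+1}$ is $\cG_s$-measurable, this gives
\begin{equation}\label{e:two}
X_{s+1}\le\E\Big[\one_{A_s}\int_{\{p>0\}}\frac{v_s(r_s-q_s)_+}{p}\Big],\qquad
\E\Big[\frac{\one_{A_s}V_s}{b_0\cdots b_{s-1}}\Big]\le\mse_t ,
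\end{equation}
the second inequality by induction on $s$. For $r\ge0$, $q>0$ and $\gamma\in[0,1]$, the Cauchy--Schwarz inequality gives
\[
(r-q)_+\le\frac{r^2}{r+q}\le\gamma^2r+(1-\gamma)^2\frac{r^2}{q}.
\]
With \eqref{e:dom}, it follows that $v_s(r_s-q_s)_+\le\gamma^2v_sr_s+(1-\gamma)^2V_sr_s^2$. Also $b_0\cdots b_{s-1}r_s\le p$, so $\int_{\{p>0\}} r_s^2/p\le1/(b_0\cdots b_{s-1})$. Substituting into \eqref{e:two},
\[
X_{s+1}\le\gamma^2X_s+(1-\gamma)^2\mse_t .
\]
Taking $\gamma=(s+1)/(s+2)$, we obtain $X_s\le\mse_t/(s+1)$ by induction.

\paragraph{The error is a drift.} Represent the conditional law of $z_i$ given $(f^*,H_{i-1},\theta_i^*)$ as that of $\zeta_i(f^*,H_{i-1},\theta_i^*,U_i)$, with $\zeta_i$ measurable and $U_i$ an independent uniform variable. Set $e_i(\theta)=\zeta_i(f^*,H_{i-1},\theta,U_i)\one_{\{p_i(\theta)>0\}}$. By induction on $i$, running the competitor under this drift gives the same law of $(f^*,H_i)$ as the simulation. Moreover,
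\[
\E\nm{e_i}_\rho^2=\E\big[z_i^2/p_i(\theta_i^*)\big]\le\mse_t/(k+1).
\]
The simulated output thus has risk at most $\varepsilon^2+\kappa\,\mse_t/(k+1)$. It is a function of $D_{t+km}$ and independent randomness, so its risk is at least $\mse_{t+km}$. This proves \eqref{e:recursion}. The last assertion follows by iterating with $k=\lfloor2\kappa\rfloor$. \qed

\subsection{Proof of Theorem \ref{t:dependent}}

We cannot simulate correlated sensors directly. Instead, we use the competitor to compress whatever is still unknown about $f^*$.

A \emph{hint at time $j$} is a random element $F$ of $\bbX$ that is independent of all later sensors and readings, given $(f^*,D_j)$. Its \emph{distortion} is $\E\nm{f^*-F}^2$. Its \emph{cost} is the conditional mutual information $I(F;f^*|D_j)$, in nats. Since $\theta_{j+1}$ is independent of $(F,f^*)$ given $D_j$, the chain rule gives
\begin{equation}\label{e:chain}
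I(F;f^*|D_j)=I(F;y_{j+1}|D_j,\theta_{j+1})+I(F;f^*|D_{j+1}).
\end{equation}
So a hint remains a hint at later times, at no greater cost. Let $\lambda$ be the sum of the densities of $\theta^*_1,\ldots,\theta_m^*$, so that $\int\lambda=m$.

\begin{lemma}[Building a hint]\label{l:build}
Let $\tilde u(\theta)=\phi(D_j,\theta,u(\theta),U)$, with $\phi$ measurable and $U$ an independent uniform variable. Let $\iota(\theta)$ be the mutual information of $u(\theta)$ and $\tilde u(\theta)$ under the conditional law given $D_j$. Then there is a hint at time $j$ with distortion at most $\varepsilon^2+\kappa\,\E\nm{\tilde u-u}_\rho^2$ and cost at most $\E\int\iota\lambda$.
\end{lemma}

\begin{proof}
Draw $S$ independently. Generate $\tilde u$ on $S$, using an independent copy of $U$ at each distinct location. Add fresh noise, and let $F$ be the output of the competitor's decoder. Given $(f^*,D_j,S)$, the values at distinct locations are independent. Data processing and subadditivity of information for a memoryless channel bound the cost by $\E\sum_i\iota(\theta_i^*)=\E\int\iota\lambda$.

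For the distortion, take a refining sequence of finite partitions of $\Theta$ that separates points. Using one copy of $U$ per cell defines an admissible perturbation $e$, with $\E\nm{e}_\rho^2=\E\nm{\tilde u-u}_\rho^2$. Let $G$ be the event that distinct locations of $S$ lie in distinct cells. On $G$, the two constructions give the same joint law of $f^*$ and the output, given $S$. So stability bounds $\E[\one_G\nm{f^*-F}^2]$ as required. The events $G$ increase to the whole space along the sequence, and monotone convergence completes the proof.
\end{proof}

The next step selects a time at which a reading carries little information, as in correlation rounding \cite{RT12}.

\begin{lemma}[Making a hint cheaper]\label{l:cheaper}
Let $F$ be a hint at time $j_0\ge t$, with finite distortion $d$ and cost $c$. For all $k>0$ and $T_0\in\mathbb N$, there is a hint at time $j_0+T_0$ with distortion at most $\eta^2+\kappa\,\mse_t/k+2\kappa d$ and cost at most $ckm/T_0$.
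\end{lemma}

\begin{proof}
By \eqref{e:chain}, some $j$ with $j_0\le j<j_0+T_0$ satisfies $I(F;y_{j+1}|D_j,\theta_{j+1})\le c/T_0$. For each $\theta$, let $Y_\theta$ be $u(\theta)$ plus fresh noise. Let $J(\theta)$ be the mutual information of $F$ and $Y_\theta$ under the conditional law given $D_j$. Then $\E\int Jq_j\le c/T_0$. We apply Lemma \ref{l:build} with the following $\tilde u$.

On the $\cF_j$-measurable set $B=\{\lambda>kmq_j\}$, put $\tilde u=\bar u_j$. There $\iota=0$. Since $\int_Bq_j\le1/k$, inequality \eqref{e:dom} shows that $B$ contributes at most $\mse_t/k$ to $\E\nm{\tilde u-u}_\rho^2$.

Off $B$, generate $Y_\theta$, and then draw $\tilde u(\theta)$ afresh from the conditional law of $LF(\theta)$ given $(D_j,Y_\theta)$. Given $D_j$, the pair $(Y_\theta,\tilde u(\theta))$ has the law of $(Y_\theta,LF(\theta))$. Data processing, applied twice, gives $\iota\le J$. The cost is therefore at most $km\,\E\int Jq_j\le ckm/T_0$. The contribution to $\E\nm{\tilde u-u}_\rho^2$ is at most
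\[
2\int\E(u(\theta)-Y_\theta)^2\D\rho+2\int\E(Y_\theta-LF(\theta))^2\D\rho\le4\sigma^2+2d,
\]
by \eqref{e:lip}. Since $\eta^2=\varepsilon^2+4\kappa\sigma^2$, the claim follows.
\end{proof}

\begin{lemma}[Removing a hint]\label{l:remove}
If there is a hint at time $j$ with distortion $d$ and cost $c$, then $\mse_j\le2d+2R^2c$.
\end{lemma}

\begin{proof}
Project $F$ onto the closed convex hull of $\mathrm{supp}(\cP)$. This increases neither $d$ nor $c$, and makes $\psi=\nm{f^*-F}^2/R^2$ lie in $[0,1]$. Condition on $D_j$. Let $\mu$ be the joint law of $(f^*,F)$ and $\nu$ the product of its marginals. The Donsker--Varadhan inequality, together with $e^{-x}\le1-x/2$ on $[0,1]$, gives
\[
\mathrm{KL}(\mu\|\nu)\ge-\E_\mu\psi-\log\E_\nu e^{-\psi}\ge-\E_\mu\psi+\tfrac12\E_\nu\psi .
\]
Under $\nu$ the two variables are independent, so $R^2\,\E_\nu\psi\ge\E[\nm{f^*-\bar f_j}^2|D_j]$. Now average over $D_j$.
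\end{proof}

\begin{proof}[Proof of Theorem \ref{t:dependent}]
Put $A=(2\kappa)^\ell$, $k=8\kappa A$ and $T_0=\lceil kmQ^{1/\ell}\rceil$. Fix $t$, and let $b=\eta^2+\kappa\,\mse_t/k$.

Let $\tilde u(\theta)$ be $u(\theta)$ plus Gaussian noise of variance $\mathrm{Var}(u(\theta)|D_t)/k$. The capacity of the Gaussian channel gives $\iota\le\frac12\log(1+k)\le k/2$. So Lemma \ref{l:build} provides a hint at time $t$ with distortion at most $b$ and cost at most $km/2$.

Apply Lemma \ref{l:cheaper} $\ell$ times. At time $t+\ell T_0$ we obtain a hint with distortion at most $b\sum_{i=0}^{\ell}(2\kappa)^i\le2Ab$ and cost at most $km/(2Q)$. Lemma \ref{l:remove} now gives
\[
\mse_{t+\ell T_0}\le4Ab+R^2km/Q=5A\eta^2+\tfrac12\mse_t .
\]
Start from $\mse_0\le R^2$ and iterate $\lceil\log_2(R^2/\eta^2)\rceil\le\log_2Q$ times. The error becomes at most $10A\eta^2+\eta^2\le11A\eta^2$. Since $T_0\le9\kappa AmQ^{1/\ell}$, the stated number of sensors suffices.
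\end{proof}

\subsection{Proofs of the corollaries and Proposition \ref{p:sharp}}

\begin{proof}[Proof of Corollary \ref{c:rates}]
For (a), take $k=\lceil2^{a+1}\kappa\rceil$ and $x_j=2^{aj}\mse_{k(2^j-1)}$. Applying \eqref{e:recursion} with $m=2^j$ gives $x_{j+1}\le2^aA+x_j/2$, so $(x_j)$ is bounded. For (b), fix $\ell$ and note that $Q=O(m^{1+a})$. For large $m$, Theorem \ref{t:dependent} gives error $O(m^{-a})$ from $O(m^{1+(1+a)/\ell}\log m)$ sensors, and $\ell$ is arbitrary. In both cases we conclude by monotonicity of $\mse_T$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c:christoffel}]
We may assume that $\cP$ is not a point mass, so that $C=C(\cP,L)\ge\alpha$. Let $\Sigma$ be the set of centres of an optimal cover. Take $\lambda=mK/C$ with $m=8C\alpha^{-1}\log(|\Sigma|^2/\delta)$.

For distinct $g,g'\in\Sigma$, the Poisson sum $Z=\nm{Lg-Lg'}_\lambda^2/\nm{g-g'}^2$ has terms in $[0,C/m]$ and mean at least $\alpha$. Chernoff's bound gives $\bbP[Z<\alpha/2]\le e^{-\alpha m/(8C)}$. So with probability at least $1-\delta$, \eqref{e:norming} holds for all pairs with constant $2/\alpha$. By \eqref{e:ls} with zero threshold, least squares is $(16/\alpha)$-robust, where we set $\cE=\infty$ if \eqref{e:norming} fails.

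Let $f_0$ be the centre nearest to $f^*$. Then $\nm{f^*-f_0}\le\eta$ with probability at least $1-\delta$, and on that event $\E[\nm{y-Lf_0}_\lambda^2|f^*]\le\eta^2+\sigma^2$. By Markov's inequality, $\bbP[\cE>\varepsilon^2]\le3\delta$ for $\varepsilon=6(\eta+\sigma)/\sqrt{\alpha\delta}$. Apply Theorem \ref{t:secant} with $3\delta$ in place of $\delta$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:sharp}]
Let $d=m/24$ and $c=\kappa/4$, and let $0<\gamma\le1/2$ be small. Take $\Theta=\{1,\ldots,d\}\times\{0,1\}$, with $\rho(i,0)=\gamma/d$ and $\rho(i,1)=(1-\gamma)/d$, and take $\sigma=\gamma^{-1/4}$. For independent $x_i\sim\cN(0,1)$, let
\[
f^*(i,0)=\frac{x_i}{\sqrt{c\gamma}},\qquad f^*(i,1)=x_i\sqrt{\frac{1-1/c}{1-\gamma}},\qquad\text{so that }\nm{f^*}^2=\frac1d\sum_ix_i^2 .
\]

Let $\lambda(i,0)=m/\gamma$ and $\lambda(i,1)=0$. Each node $(i,0)$ then receives a Poisson$(24)$ number of sensors. If it receives at least $12$, estimate $x_i$ by $\sqrt{c\gamma}$ times their mean reading. Otherwise, which has probability at most $e^{-3}$, estimate $x_i$ by $0$. In the first case the squared error is at most $2c\gamma(\bar n^2+\sum z^2/12)$, where $\bar n$ is the mean noise and the sum runs over this node. Since $\nm{z}_\lambda^2=\gamma\sum_\Pi z^2/(24d)$, the decoder is $4c$-robust, with $\E\,\cE\le e^{-3}+2c\sqrt\gamma$.

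Under every posterior, the nodes $(i,0)$ carry exactly a fraction $1/c$ of the variance. So within $T\le cd/2=\kappa m/192$ steps, variance sampling visits at most $d/2$ of them in expectation. A reading at $(i,1)$ adds at most $2\sqrt\gamma$ to the posterior precision of $x_i$. Hence $\mse_T\ge\frac12(1+cd\sqrt\gamma)^{-1}$. Both claims follow for sufficiently small $\gamma$.
\end{proof}

\end{document}
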